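# Learning Linear Optimal Actions from Evaluations with Local Maxima: Polynomial Time at Fixed Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study associative reinforcement learning of real-valued outputs when the optimal action is a linear function of the input. The inputs and the evaluation functions may change arbitrarily from trial to trial. We assume that the loss of an action lies between two known multiples of a fixed power $p\in[1,2]$ of its distance from the optimum. The $p$th root of their ratio is the condition number $K$.

If the maximal evaluation is known, no further condition on shape is needed, so local maxima and discontinuities are allowed. For each fixed $K$ and output dimension, we give an algorithm that is polynomial in the input dimension $d$, in a real-number model. Its regret in $N$ trials is $\mathrm{poly}(d)\,\tilde O(\sqrt N)$. The regret is only $\mathrm{poly}(d,\log N)$ when the optimal action earns the largest possible reinforcement.

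For scalar outputs and unimodal evaluations, the maximum need not be known, and we obtain $\tilde O(\sqrt N)$ regret with polynomial dependence on both $d$ and $K$. If continuous learning with errors is hard, polynomial dependence on $K$ is impossible without unimodality, and unimodality does not suffice without the lower bound on the loss.

## 1. Introduction

Barto and Anandan [4] introduced associative reinforcement learning as a union of two problems: searching for a good action from noisy evaluations, and learning a map from inputs to actions. Gullapalli [13] extended it to real-valued actions with the stochastic real-valued (SRV) unit. He proved convergence of a simplified unit under three restrictions. The inputs form a finite, linearly independent set. The evaluation is smooth and unimodal. Two evaluations are received on every trial.

Behind that work lies a broader question. Can a function that is easy to learn from examples also be learned efficiently from evaluations whose form is unknown? We study this question for linear functions. Our main result uses an ingredient of the original SRV unit that was removed for its analysis: the unit knows the best attainable reinforcement and measures its performance against it. We show that this knowledge, together with two-sided bounds on the growth of the loss, can replace all assumptions of concavity or unimodality.

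Existing guarantees are of three kinds.

*Concave evaluations.* These give a bandit convex optimization problem, for which $\mathrm{poly}(d)\sqrt N$ regret is attainable [2, 6]. Polylogarithmic regret is known for a fixed linear or convex loss with quadratic growth when the noise vanishes at the optimum [19, 23].

*Nonconcave evaluations without inputs.* Growth conditions like ours [7] and unimodality [22] have long been used here, where the whole action space can be searched.

*Nonconcave evaluations with inputs.* The known methods enumerate policies [1, 10, 16], call a classification oracle [20], or need a correct model of the entire evaluation function [24]. Polynomial approximation in the manner of [15] needs a degree that grows with the desired accuracy. Linear bandit algorithms tolerate model errors proportional to the loss, but the bound in [18] requires the proportion to shrink with the dimension.

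To our knowledge, no earlier polynomial-time method has sublinear regret for evaluations with local maxima at an arbitrary constant condition number.

Our learner estimates finitely many monomials of the unknown weights. For each input, the estimate supplies the first few moments of a distribution over the optimal action. The learner then builds a polynomial that has mean zero under this distribution and positive expectation at the true optimum. The main point is that the degree of this polynomial depends on neither the input dimension nor the accuracy already reached.

Several tools come from elsewhere: moment relaxations [17], the online Newton update [14], shallow cuts [12], and the concentration of a distribution by polynomial reweighting [3]. The closest method is that of Diakonikolas, Kontonis, Tzamos and Zarifis [9]. They combine polynomial certificates with online optimization to learn noisy halfspaces in quasi-polynomial time under distributional assumptions. Our lower bounds use continuous learning with errors [5] and are related to the reductions in [8, 21]. A different cryptographic separation of reinforcement from supervised learning appears in [11].

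## 2. Associative reinforcement learning

Let $Z$ be the closed unit ball of $\mathbb R^m$. On trial $n\le N$ the environment chooses an input $x_n\in\mathbb R^d$ and a measurable function $M_n:Z\to[0,1]$. Both may depend on the past. The learner sees $x_n$, emits $z_n\in Z$, and receives one evaluation $r_n\in[0,1]$ with conditional mean $M_n(z_n)$.

Let $\beta_n$ be the optimal action, and put $\Delta_n(z)=M_n(\beta_n)-M_n(z)$. The regret is
$$\mathrm{Reg}_N=\sum_{n\le N}\Delta_n(z_n).$$

### Assumptions

The first two assumptions are used in both positive results.

**A1** We have $\|x_n\|\le1$ and $\beta_n=\Theta x_n\in Z$. The matrix $\Theta$ is fixed and unknown, with entries at most $B$ in absolute value, where $B\ge1$ is known.

**A2** For known $\kappa,L>0$ and $p\in[1,2]$, and all $z\in Z$,
$$\kappa\|z-\beta_n\|^p\le\Delta_n(z)\le L\|z-\beta_n\|^p .$$
The *condition number* is $K=(L/\kappa)^{1/p}$. Some point of $Z$ is at distance at least 1 from $\beta_n$, so $\kappa\le1$ and $L\le K^p$.

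Each result needs one of the following in addition.

**A3** $M_n(\beta_n)=M^*$ for a known constant $M^*$.

**A4** $m=1$, and $M_n$ is nondecreasing to the left of $\beta_n$ and nonincreasing to the right.

On a bounded action interval, the deterministic evaluation simulated in [13] satisfies A2 and A3 with $p=1$ and $M^*=1$. Assumptions A2 and A4 with $p=2$ are a uniform version of the shape conditions in that paper's theorem, without smoothness and with plateaus allowed.

Throughout, $C$ and $c$ denote large and small positive absolute constants. The notation $\mathbb E_n$ means expectation given the past, $x_n$ and $M_n$.

## 3. The moment algorithm

Fix a degree $k$. Let $V^*\in\mathbb R^D$ list the monomials of degrees $1,\dots,k$ in the entries of $\Theta/B$, so that $D\le(md+1)^k$.

Let $P(y)$ be a polynomial on $\mathbb R^m$ of degree at most $k$. The variable $y$ stands for a candidate optimal action. Expanding $P(\Theta x_n)$ gives a known vector $\Phi_n(P)$ with
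$$P(\beta_n)=P(0)+\langle V^*,\Phi_n(P)\rangle .$$
For any $v\in\mathbb R^D$, write $v[P]=P(0)+\langle v,\Phi_n(P)\rangle$. We say that $v$ *represents* a probability measure $\nu$ if $v[P]$ equals the integral $\nu(P)$ for every such $P$. The vectors representing measures on a given compact set form a closed convex set.

The learner keeps a vector $v_n$ and a positive definite matrix $A_n$, starting from $v_1=0$ and $A_1=I/D$. The *width* of $P$ is $\|P\|_n=\|\Phi_n(P)\|_{A_n^{-1}}$. For a failure probability $\alpha$, set
$$R^2=C_0\,kD\log(2mdBN)+\log(1/\alpha),$$
where $C_0$ is a sufficiently large absolute constant.

On each trial the learner projects $v_n$ in the $A_n$-norm onto a convex set specified below, obtaining $v_n'$. After acting, it forms polynomials $G$ and $F$ with $v_n'[G]=v_n'[F]=0$. Either polynomial is zero unless specified. With $g=\Phi_n(G)$ and $f=\Phi_n(F)$, it updates
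$$A_{n+1}=A_n+gg^{\mathsf T}+ff^{\mathsf T},\qquad v_{n+1}=v_n'+A_{n+1}^{-1}g. \tag{1}$$

A trial is *idle* if nothing is added, *widening* if the update ignores $r_n$, and *testing* otherwise. Two rules supply the polynomials.

### Rule A: known maximum

Let $l$ be the least odd integer with $l\ge640K\sqrt m$. Put
$$q=\lceil(m+2)\log_4 3l\rceil,\qquad j=2lq,\qquad k=j+2.$$

Project onto the vectors representing measures on $Z$. Let $\nu$ be a finitely supported measure represented by $v_n'$; one exists by Carathéodory's theorem. Let $u$ be its mean and $s=\nu(\|y-u\|^j)^{1/j}$.

If $s\le N^{-2}$, set $z=u$ and $U=4N^4\|y-u\|^2$.

Otherwise, Lemma 2 constructs an action $z\in Z$, a unit vector $e$, and nonnegative polynomials $P_+,P_-$ of degree at most $j$ with $\nu(P_\pm)=1$. Writing $\rho=\nu(P_+\langle e,y-z\rangle)$ and $\varepsilon=\rho/(4K)$, they satisfy
$$\rho\ge\frac{s}{4\sqrt m},\qquad \nu(P_-\|y-z\|^2)\le\varepsilon^2,\qquad \nu(\|y-z\|^2)\le400m\rho^2. \tag{2}$$
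In this case set
$$U=P_++P_-\Bigl(1+\frac{\|y-z\|^2}{\varepsilon^2}\Bigr)+\frac{\|y-z\|^2}{400m\rho^2}.$$

In both cases $U\ge0$ and $\nu(U)\le4$. Emit $z$ and proceed as follows.

1. If $\|U\|_n\ge12R$, widen with $G=(U-\nu(U))/(R\|U\|_n)$.
2. Otherwise, if $s\le N^{-2}$, the trial is idle.
3. Otherwise, test with $G=\eta J$, defined next.

Put
$$\lambda(y)=\rho^p+p\rho^{p-1}(\langle e,y-z\rangle-\rho),\qquad \Lambda(y)=\varepsilon^p+\varepsilon^{p-2}\|y-z\|^2 .$$
With the observed shortfall $\hat\Delta=M^*-r_n$, define
$$J=P_+\,(\hat\Delta-\kappa\lambda)+P_-\,(L\Lambda-\hat\Delta)+\kappa\nu(P_+\lambda)-L\nu(P_-\Lambda). \tag{3}$$
The step size is $\eta=c/(mK^pR^6)$ if $M^*=1$, and $\eta=c\kappa\rho^p/(mR^6)$ otherwise.

The idea is that $P_-$ selects candidates very near $z$, for which the shortfall must be small. The weight $P_+$ selects candidates far from $z$, for which it must be large. No single value of the expected shortfall fits both groups, so the trial is informative whatever that value is.

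### Rule B: unimodal evaluation

Here $m=1$ and $k=3$. Let
$$I=\{y\in Z:\ |y-v_n[y]|\le R\|y\|_n\},$$
where $v_n[y]$ and $\|y\|_n$ refer to the identity polynomial. Let $\ell$ be half the length of $I$. If $\ell<1/N$, emit the midpoint of $I$ (any action if $I$ is empty), keep $v_n'=v_n$, and declare the trial idle.

Otherwise, project onto the vectors representing measures on $I$. Let $\mu$ and $\sigma^2$ be the resulting mean and variance.

If $\sigma<\ell/R$, emit $\mu$ and widen with
$$G=\frac{(y-\mu)^2-\sigma^2}{4\ell^2},\qquad F=\frac{y-\mu}{2\ell}.$$

If $\sigma\ge\ell/R$, two-point Gauss quadrature shows that $v_n'$ represents a measure $\nu=(1-\xi)\delta_a+\xi\delta_b$ with $a<b$ in $I$. Put $h=b-a$, so that $\sigma^2=\xi(1-\xi)h^2$. Emit $z$ uniformly distributed on $[a,b]$. In the coordinates $t=(y-a)/h$ and $\zeta=(z-a)/h$, define
$$Q=t^2+(1-t)^2,\qquad W=\xi(1-\zeta)(1-t)^2+(1-\xi)\zeta t^2,$$
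$$\Gamma(\zeta,t)=\zeta(1-\zeta)(t-\zeta)W .$$
Set $w=1/(2K)$ and
$$S=\frac{w^3\xi(1-\xi)\kappa(h/4)^p}{1600},\qquad \gamma=\frac{wS}5,\qquad \bar Q=\frac{8\ell^2}{h^2}.$$
Test with $G=\eta J$, where
$$J=-r_n\,\partial_\zeta\Gamma(\zeta,t)+S(Q-1),\qquad \eta=\frac{\gamma}{28\bar Q^2}. \tag{4}$$

### The main theorems

We count arithmetic operations on real numbers. After linear algebra, the projection and the extraction of $\nu$ reduce to one *moment problem* whose size depends only on $m$ and $k$. For $m=1$, its feasible set is given by linear matrix inequalities of order at most $k$. We treat this problem as solved exactly.

**Theorem 1** *Assume A1, A2 and A3. Rule A has degree $k=O(m^{3/2}K\log 2mK)$ and uses $(md+1)^{O(k)}$ operations and one moment problem per trial. With probability at least $1-\alpha$,*
$$\mathrm{Reg}_N\le\begin{cases}C\,m^2K^{2p}R^{10}&\text{if }M^*=1,\\[2pt] C\,m^{3/2}K^pR^6\sqrt N&\text{otherwise.}\end{cases}$$

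For fixed $m$ and $K$, the time per trial is therefore polynomial in $d$. If in addition $M^*=1$, the total loss is at most $\mathrm{poly}(d)\log^5(2BN/\alpha)$.

**Theorem 2** *Assume A1, A2 and A4. Rule B uses $O(d^6)$ operations and one moment problem of absolutely bounded size per trial. With probability at least $1-\alpha$,*
$$\mathrm{Reg}_N\le C\,K^{p+4}R^{p+2}\sqrt N,\qquad R^2=O\bigl(d^3\log(2dBN)+\log(1/\alpha)\bigr).$$

The proofs are in the Appendix.

## 4. Discussion

1. Neither theorem requires linearly independent inputs, repeated inputs, an input distribution, or a second evaluation. The theorems concern a new learner and make no claim about the SRV update itself.

2. The order $\sqrt N$ cannot be improved in general. Take $d=1$, $x_n=1$, binary evaluations, and $M(z)=\frac12-(z-\beta)^2/16$ with $\beta=\pm\delta$. The divergence between the two interactions is $O(\delta^2(\mathbb E\,\mathrm{Reg}_N+N\delta^2))$. The usual two-point argument with $\delta=cN^{-1/4}$ gives regret $\Omega(\sqrt N)$. The case $M^*=1$ escapes this bound because the variance of $r_n$ is then at most the loss.

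3. The exponents of $d$ are not optimized, and the degree in Rule A is far too large for practical use. Both rules need the constants in A2. We do not know whether polynomial time is possible at fixed $K$ when both A3 and A4 fail.

## 5. Two hard tasks

We now examine whether the restrictions in the theorems are necessary.

In dimension $d_0$, put $\omega=\sqrt{8\pi d_0}$ and draw a uniformly random unit vector $\theta$. A *planted* sample is a pair $(Y,\varphi)$ with $Y\sim N(0,I_{d_0})$. Its phase $\varphi$ equals $\omega\langle\theta,Y\rangle$ plus centered Gaussian noise of standard deviation $\varsigma\le1$, taken modulo $2\pi$. In a *null* sample, $\varphi$ is uniform and independent of $Y$.

Continuous learning with errors (CLWE) is the problem of distinguishing planted from null samples. Bruna, Regev, Song and Tang [5] proved the following, which we have rescaled to standard Gaussians. For any $\varsigma\ge1/\mathrm{poly}(d_0)$, a polynomial-time distinguisher with non-negligible advantage yields polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors.

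**Theorem 3** *Suppose that CLWE has no such distinguisher. Let $m=1$, $B=1$ and $p=2$. Then no learner running in total time $\mathrm{poly}(d)$, for any $N=\mathrm{poly}(d)$, achieves either of the following:*

*(a) $\mathbb E\,\mathrm{Reg}_N\le N/4$ on all tasks satisfying A1, A2 and A3 with $M^*=1$ and $K=O(d)$;*

*(b) $\mathbb E\,\mathrm{Reg}_N\le d^{-5}N$ on all tasks satisfying A1, A4 and the upper bound in A2 with $L=O(1)$.*

*If, moreover, constant advantage in CLWE with $\varsigma=1$ requires time $2^{\Omega(d_0)}$, then the analogue of (a) with $M^*=(1+e^{-1/2})/2$ requires time $2^{\Omega(K)}$ at $K=\Theta(d)$.*

Under the stronger hypothesis, then, the nearly linear growth of the exponent with $K$ in Theorem 1 cannot be replaced by a smaller power of $K$.

Both tasks below have independent inputs, binary evaluations, and an expected evaluation that is a fixed function of input and action. Both are Lipschitz with polynomial constants. Exponential weights over a net of policies therefore has regret $\mathrm{poly}(d)\tilde O(N^{2/3})$ on them [1, 16], so the obstacle is computational.

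Write $\hat Y=Y/\|Y\|$, $\tau=\langle\theta,\hat Y\rangle$, and $H(t)=\mathbb E\cos(\omega\|Y\|t)$. The Appendix shows that, for an absolute $c_1\in(0,1)$,
$$c_1\min(1,\omega^2t^2)\le1-H(t)\le\omega^2d_0t^2/2. \tag{5}$$

### A. Task 1

Here $d=d_0$, the input is $\hat Y$, the optimal action is $\tau$, and
$$M(z)=\tfrac12\bigl(1+e^{-\varsigma^2/2}H(z-\tau)\bigr).$$
We also allow $\varsigma=0$ in this formula, which gives $M^*=1$.

### B. Task 2

Here $d=d_0^2$, the input is $\hat Y\otimes\hat Y$, and the optimal action is $\tau^2=\langle\theta\otimes\theta,\hat Y\otimes\hat Y\rangle$.

Put $z_0=c_1/(\omega d_0)^2$. Choose a smooth function $\chi$ supported in $[0,z_0]$, with $0\le\chi\le z_0$, $|\chi'|\le4$, and $\chi\ge z_0/2$ on the middle third. Let
$$M(z)=\tfrac12+e^{-1/2}\int_0^z\chi(v)\bigl(H(\sqrt v)-H(\tau)\bigr)\,dv .$$

## 6. Conclusion

Under two-sided growth bounds and with a known maximal evaluation, a linear optimal action can be learned in polynomial time for every fixed condition number and output dimension. The evaluation may have any number of local maxima. When the optimal action earns full reinforcement, the total loss is polylogarithmic in the number of trials. For scalar actions, unimodality makes the dependence on the condition number polynomial as well. Unless CLWE is easy, that improvement fails without unimodality.

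## Appendix

### Proofs

We first analyze the update (1), then the two constructions, and then prove the theorems. Let $|P|_1$ be the sum of the absolute values of the coefficients of $P$.

Call trial $n$ *sound* if $\|V^*-v_n\|_{A_n}\le R$. If the projection set of a sound trial contains $V^*$, then projection does not increase this distance. For every $P$ we then have
$$|P(\beta_n)-v_n[P]|\le R\|P\|_n,\qquad |P(\beta_n)-v_n'[P]|\le R\|P\|_n. \tag{6}$$
The first inequality needs only soundness.

**Lemma 1** *Suppose that $|G|_1,|F|_1\le(2mN)^{Ck}$ always, and that the type of each trial is determined before the action is drawn. Suppose that on every sound trial the projection set contains $V^*$, and that $X_n=G(\beta_n)$ satisfies the following.*

*(i) On a widening trial, $X_n^2-2X_n+F(\beta_n)^2\le R^{-2}$ and $\max(\|G\|_n,\|F\|_n)\ge1/(2R)$.*

*(ii) On a testing trial, $F=0$, $|X_n|\le1/4$, and $\mathbb E_nX_n\ge7\,\mathbb E_nX_n^2$.*

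*Then, with probability at least $1-\alpha$, all trials are sound, at most $R^4$ of them are widening, and*
$$\sum_{\text{testing}}\mathbb E_nX_n\le R^2. \tag{7}$$

*Proof:* Put $\delta_n=\log\det A_{n+1}-\log\det A_n$. We have $\|\Phi_n(P)\|\le(B\sqrt d)^k|P|_1$, so bounding the largest eigenvalue of $A_{N+1}$ gives
$$\sum_n\delta_n\le\bar\delta:=CkD\log(2mdBN).$$
We choose $C_0$ so that $R^2\ge1+6\bar\delta+\log(1/\alpha)$.

Since $v_n'[G]=v_n'[F]=0$, we have $\langle g,V^*-v_n'\rangle=X_n$ and $\langle f,V^*-v_n'\rangle=F(\beta_n)$. Expanding (1) on a sound trial yields
$$\|V^*-v_{n+1}\|^2_{A_{n+1}}\le\|V^*-v_n\|^2_{A_n}+X_n^2-2X_n+F(\beta_n)^2+\|g\|^2_{A_{n+1}^{-1}} .$$
The last term is at most $\|G\|_n^2/(1+\|G\|_n^2)\le\log(1+\|G\|_n^2)\le\delta_n$.

On a widening trial, $\delta_n\ge\log(1+1/(4R^2))\ge1/(5R^2)$. By (i), the squared distance grows by at most $6\delta_n$. There are at most $5R^2\bar\delta\le R^4$ sound widening trials.

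On a testing trial, use $e^x\le1+x+x^2$ for $x\le1$, together with (ii):
$$\mathbb E_n e^{X_n^2-2X_n}\le1-2\mathbb E_nX_n+7\mathbb E_nX_n^2\le e^{-\mathbb E_nX_n}.$$
Apply Ville's inequality to the resulting supermartingale. With probability at least $1-\alpha$, every partial sum of $X_n^2-2X_n+\mathbb E_nX_n$ over sound testing trials is at most $\log(1/\alpha)$.

Finally, $\|V^*-v_1\|_{A_1}^2\le1$. On the event just described, if the first $n$ trials are sound, then
$$\|V^*-v_{n+1}\|^2_{A_{n+1}}+\sum_{i\le n,\ \text{testing}}\mathbb E_iX_i\le1+6\bar\delta+\log(1/\alpha)\le R^2 .$$
The terms of the sum are nonnegative by (ii), so induction completes the proof. □

**Lemma 2** *In Rule A with $s>N^{-2}$, one can construct $z,e,P_+,P_-$ satisfying (2), with $\rho\le2$ and $|P_\pm|_1\le(2mN)^{Ck}$.*

*Proof:* We choose the action, then $P_-$, then $P_+$.

*The action.* By Markov's inequality, the ball $\|y-u\|\le4s$ has mass at least $1/2$. It can be covered by $(3l)^m$ balls of radius $4s/l$. Hence some support point $z$ with $\|z-u\|\le4s$ satisfies
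$$\nu\{\|y-z\|\le8s/l\}\ge\tfrac12(3l)^{-m}.$$
For this $z$ we have $\nu(\|y-z\|^2)\le25s^2$.

*The near weight.* Put $t=\|y-z\|/(8s)$ and
$$W_0=\Bigl(\frac{T_l(t)}{lt}\Bigr)^{2q},$$
where $T_l$ is the Chebyshev polynomial. Because $l$ is odd, $W_0$ is a nonnegative polynomial in $y$ of degree at most $j$.

For $t\le1$ we have $|T_l(t)|=|\sin(l\arcsin t)|$. Thus $W_0\ge(2/\pi)^{2q}\ge4^{-q}$ for $t\le1/l$, and so
$$\nu(W_0)\ge\tfrac12\,4^{-q}(3l)^{-m}.$$
The same formula gives $W_0t^2\le16^{-q}$ for $4/l<t\le1$.

For $t>1$ we have $\|y-u\|>4s$, and hence $t\le\|y-u\|/(4s)$. Since $|T_l(t)|\le(2t)^l$ there,
$$W_0t^2\le\bigl(\|y-u\|/2s\bigr)^j .$$
The right side has mean $2^{-j}\le16^{-q}$.

Adding the contributions of the ranges $t\le4/l$, $4/l<t\le1$ and $t>1$, and using $4^q\ge(3l)^{m+2}$, we obtain
$$\frac{\nu(W_0t^2)}{\nu(W_0)}\le\frac{16}{l^2}+4(3l)^m4^{-q}\le\frac{25}{l^2}.$$
With $P_-=W_0/\nu(W_0)$, it follows that
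$$\nu(P_-\|y-z\|^2)\le\Bigl(\frac{40s}{l}\Bigr)^2\le\Bigl(\frac{s}{16K\sqrt m}\Bigr)^2. \tag{8}$$

*The far weight.* Choose a coordinate $i$ for which
$$E:=\nu\bigl(\|y-u\|^{j-2}(y_i-u_i)^2\bigr)\ge s^j/m .$$
Put $s'=s/\sqrt m$ and $W_\pm=\|y-u\|^{j-2}(s'\pm(y_i-u_i))^2$. Since $\nu(\|y-u\|^{j-2})\le s^{j-2}$,
$$\nu(W_++W_-)\le4E,\qquad \nu\bigl((W_+-W_-)(y_i-u_i)\bigr)=4s'E .$$
One of the two polynomials, say $W_1$, therefore has $|\nu(W_1(y_i-u_i))|\ge2s'E$. As $|y_i-u_i|\le2$ on $Z$, we also have $s'E\le\nu(W_1)\le4E$.

The means of $y_i$ under the weights $1$ and $W_1/\nu(W_1)$ thus differ by at least $s'/2$. One of them differs from $z_i$ by at least $s'/4$. Take that weight as $P_+$, and take $e$ to be the $i$th coordinate vector with the appropriate sign. Then $s/(4\sqrt m)\le\rho\le2$. Together with (8) and $\nu(\|y-z\|^2)\le25s^2$, this gives (2).

The coefficient bound follows from $|T_l|_1\le3^l$, from $N^{-2}<s\le2$, and from the lower bounds on $\nu(W_0)$ and $\nu(W_1)$. □

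**Lemma 3** *Assume A2 and A4. The polynomial $J$ in (4) satisfies $\nu(J)=0$ and $|J|\le2Q^{3/2}$ everywhere. Moreover, $\mathbb E_nJ(\beta_n)\ge\gamma\,Q(\beta_n)$.*

*Proof:* The measure $\nu$ puts mass $1-\xi$ at $t=0$ and mass $\xi$ at $t=1$. Direct substitution gives $\nu((t-\zeta)W)=0$ for every $\zeta$, and $\nu(Q)=1$. Hence $\nu(J)=0$.

Next, $W\le Q$, $|\partial_\zeta W|\le Q$, $|t-\zeta|\le\sqrt Q$ and $Q\ge1/2$. These give
$$|\partial_\zeta\Gamma|\le Q^{3/2}+\tfrac14(Q+Q^{3/2})\le1.61\,Q^{3/2}.$$
Since $S\le1/1600$ and $|Q-1|\le Q$, the bound on $|J|$ follows.

Let $t^*$ be the coordinate of $\beta_n$. Extend $\Gamma(\cdot,t)$ by zero outside $[0,1]$; the extension is continuous. For $0\le\vartheta<M_n(\beta_n)$, the set $\{M_n>\vartheta\}$ is an interval whose endpoints have coordinates $t_-(\vartheta)\le t^*\le t_+(\vartheta)$. Write $M_n$ as the integral of the indicators of these sets, and integrate over $\zeta$:
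$$\mathbb E_n[-r_n\partial_\zeta\Gamma(\zeta,t^*)]=\int_0^{M_n(\beta_n)}\bigl[\Gamma(t_-,t^*)-\Gamma(t_+,t^*)\bigr]\,d\vartheta. \tag{9}$$
Both $\Gamma(t_-,t^*)$ and $-\Gamma(t_+,t^*)$ are nonnegative.

Suppose that $-w/8\le t^*\le1/2$. The points $\beta_n+wh/4$ and $\beta_n+h/4$ lie in $[a,b]$. By A2, the evaluation at the first exceeds that at the second by at least
$$\kappa(h/4)^p-L(wh/4)^p\ge\kappa(h/4)^p/2 .$$
For every level $\vartheta$ strictly between these two values,
$$t_+\in[t^*+w/4,\ t^*+1/4]\subset[w/8,\,3/4].$$
On this interval $\zeta(1-\zeta)\ge w/10$ and $W\ge\xi(1-\xi)\zeta(1-\zeta)/2$. Consequently $-\Gamma(t_+,t^*)\ge w^3\xi(1-\xi)/800$, and (9) is at least $S$. The case $1/2\le t^*\le1+w/8$ is symmetric. In both cases $\mathbb E_nJ(\beta_n)\ge SQ\ge\gamma Q$.

For all other $t^*$, we have $Q-1=2t^*(t^*-1)\ge w/4$, and so $Q-1\ge wQ/5$. Since (9) is nonnegative, $\mathbb E_nJ(\beta_n)\ge S(Q-1)\ge\gamma Q$. □

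**Proof of Theorem 1:** We check the hypotheses of Lemma 1. The projection set contains $V^*$, which represents $\delta_{\beta_n}$. The coefficient bounds follow from Lemma 2, from $K\le k$, and from $\varepsilon\ge1/(16K\sqrt mN^2)$. Consider a sound trial.

*Widening.* Here $\|G\|_n=1/R$, and (6) gives $|X_n|\le1$. Since $U\ge0$ and $\nu(U)\le4$, we also have $X_n\ge-1/(3R^2)$. Thus $X_n^2-2X_n\le R^{-2}$, which is condition (i).

On all other trials, (6) gives
$$U(\beta_n)\le4+12R^2\le16R^2. \tag{10}$$

*Testing.* Put $a_n=\kappa\rho^p\le4$. The observed shortfall cancels in $\nu(J)$ because $\nu(P_+)=\nu(P_-)$. The constant term in (3) then makes $\nu(J)=0$.

The function $x\mapsto\max(x,0)^p$ is convex, and $p\le2$. Therefore
$$\lambda(y)\le\|y-z\|^p\le\Lambda(y).$$
By A3, $\mathbb E_n\hat\Delta=\Delta_n(z)$. By A2, the first two terms of (3) then have nonnegative expectation at $y=\beta_n$. Also $\nu(P_+\lambda)=\rho^p$, and by (2),
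$$0\le L\nu(P_-\Lambda)\le2L\varepsilon^p\le a_n/2 .$$
The constant term of (3) thus lies in $[a_n/2,a_n]$, and
$$\mathbb E_nJ(\beta_n)\ge a_n/2. \tag{11}$$

From (10) we obtain
$$P_\pm(\beta_n)\le16R^2,\qquad P_-(\beta_n)\Lambda(\beta_n)\le16R^2\varepsilon^p,\qquad \|\beta_n-z\|\le80\sqrt m\,R\rho .$$
The last of these gives $|\lambda(\beta_n)|\le C\sqrt mR\rho^p$. It follows that
$$|J(\beta_n)|\le CR^2|\hat\Delta|+C\sqrt m\,R^3a_n,\qquad \Delta_n(z)\le CmK^pR^2a_n. \tag{12}$$

If $M^*=1$, then $0\le\hat\Delta\le1$, so $\mathbb E_n\hat\Delta^2\le\Delta_n(z)$. By (12), $\mathbb E_nJ(\beta_n)^2\le CmK^pR^6a_n$. In general $|\hat\Delta|\le1$, and $\mathbb E_nJ(\beta_n)^2\le CmR^6$. With (11), condition (ii) holds for the stated $\eta$ in both cases, once $c$ is small enough.

*Summation.* On the event of Lemma 1, inequalities (7) and (11) give
$$\sum_{\text{testing}}a_n\le CmK^pR^8\quad(M^*=1),\qquad \sum_{\text{testing}}a_n^2\le CmR^8\quad(\text{otherwise}).$$
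By (12), and by the Cauchy–Schwarz inequality in the second case, the testing trials obey the stated regret bounds.

The widening trials cost at most $R^4$. If $N<R$, the theorem is trivial. If $N\ge R$, then (10) gives $\|\beta_n-z\|\le2/N$ on idle trials, which cost at most $4L\le4K^p$ in total.

The linear algebra takes $D^{O(1)}$ operations per trial. □

**Proof of Theorem 2:** On a sound trial $\beta_n\in I$, so the projection set contains $V^*$.

On a widening trial, put $\psi=F(\beta_n)^2\in[0,1]$ and $\psi_0=\sigma^2/(4\ell^2)<1/(4R^2)$. Then $X_n=\psi-\psi_0$ and $X_n^2\le\psi+\psi_0$. Hence
$$X_n^2-2X_n+\psi\le3\psi_0\le R^{-2}.$$
Also $\|F\|_n\ge1/(2R)$, because $\ell\le R\|y\|_n$. This is condition (i).

On a testing trial, $Q\le\bar Q$ throughout $I$. Lemma 3 gives $|G|\le2\eta\bar Q^{3/2}\le1/4$ on $I$. Writing $Q$ for $Q(\beta_n)$, it also gives
$$7X_n^2\le28\eta^2\bar Q^2Q=\eta\gamma Q\le\mathbb E_nX_n .$$
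This is condition (ii).

Every polynomial used is a cubic bounded by 1 on a subinterval of $Z$ of length at least $2/N$. Its coefficients are therefore $O(N^3)$, and Lemma 1 applies.

On testing trials $\xi(1-\xi)h^2=\sigma^2\ge\ell^2/R^2$. Substituting the definitions,
$$\mathbb E_nX_n\ge\frac{\gamma^2Q}{28\bar Q^2}\ge\frac{c\,\kappa^2h^{2p}Q}{K^8R^4}.$$
Moreover, $h\ge2\sigma$ gives $Q\le\bar Q\le2R^2$, and $|z_n-\beta_n|\le h\sqrt Q$. Thus
$$\Delta_n(z_n)^2\le L^2h^{2p}Q\,(2R^2)^{p-1}\le CK^{2p+8}R^{2p+2}\,\mathbb E_nX_n .$$
By (7) and the Cauchy–Schwarz inequality, the testing trials cost at most $CK^{p+4}R^{p+2}\sqrt N$. The widening trials cost at most $\min(N,R^4)\le R^2\sqrt N$. The idle trials cost at most $L\le K^p$.

Maintaining $A_n^{-1}$ by rank-one updates takes $O(D^2)=O(d^6)$ operations per trial. □

**Proof of Theorem 3:** The upper bound in (5) follows from $1-\cos x\le x^2/2$.

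For the lower bound, note that $\|Y\|$ has variance at most 1, so its density is at least $1/\sqrt{12}$ at its mode $\sqrt{d_0-1}$. To the right of the mode, the logarithm of the density has second derivative at least $-2$. The density is therefore at least $e^{-1}/\sqrt{12}$ on an interval of length 1. Over such an interval,
$$\int(1-\cos\omega tx)\,dx\ge1-\Bigl|\frac{\sin(\omega t/2)}{\omega t/2}\Bigr|\ge c\min(1,\omega^2t^2).$$
This proves (5).

Since $\|Y\|$ and $\hat Y$ are independent, planted samples satisfy
$$\mathbb E\bigl[\cos(\varphi-\omega\|Y\|z)\mid\hat Y\bigr]=e^{-\varsigma^2/2}H(z-\tau). \tag{13}$$
For null samples this expectation is zero.

In both reductions we use a fresh sample on each trial and conceal $\|Y\|$ and $\varphi$ from the learner. We stop it at its stated time bound. We then answer "planted" with probability equal to the average evaluation received.

*(a)* By (5), Task 1 satisfies A2 with $\kappa\ge c$ and $L=O(d^2)$, so $K=O(d)$. Answer the action $z$ with $r=1$ with probability
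$$\tfrac12\bigl(1+\cos(\varphi-\omega\|Y\|z)\bigr).$$
By (13), planted samples simulate Task 1 exactly. Null samples give mean evaluation $1/2$.

Take $\varsigma=1/(2N)$. The simulated interaction is within total variation distance $N\varsigma^2/4\le1/16$ of the task with $M^*=1$. Regret at most $N/4$ on that task gives advantage at least $3/16$, a contradiction.

With $\varsigma=1$, the same regret gives advantage at least $e^{-1/2}/2-1/4>1/20$. The simulation has polynomial overhead, which proves the last assertion of the theorem.

*(b)* Put $t_1=1/(\omega\sqrt{d_0})$. From $\sin x\ge x-x^3/6$ and $\mathbb E\|Y\|^4\le3d_0^2$, we get
$$-\omega^2d_0t\le H'(t)\le-\omega^2d_0t/2\qquad(0\le t\le t_1). \tag{14}$$
By (5), $1-H(t)\ge c_1/d_0$ for $t\ge t_1$, whereas $1-H(t)\le c_1/(2d_0)$ for $0\le t\le\sqrt{z_0}$. Hence $H(t')<H(t)$ whenever $0\le t\le\sqrt{z_0}$ and $t'>t$.

It follows that in Task 2, $M'(z)\ge0$ for $z<\tau^2$ and $M'(z)\le0$ for $z>\tau^2$. So A4 holds. Also $M'(\tau^2)=0$, and (14) gives $|M''|\le9$. So the upper bound in A2 holds.

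Take $\varsigma=1$, and answer $z$ with $r=1$ with probability
$$\tfrac12+\int_0^z\chi(v)\bigl(e^{-1/2}H(\sqrt v)-\cos\varphi\bigr)\,dv\in[0,1].$$
By (13), planted samples simulate Task 2. With null samples, every action has mean evaluation at most
$$M_0=\tfrac12+e^{-1/2}\int_0^{z_0}\chi(v)H(\sqrt v)\,dv .$$

In the planted case, $\mathbb EH(\tau)=e^{-\omega^2/2}$. The constant action $z_0$ therefore earns at least $M_0-e^{-\omega^2/2}$ on average.

Suppose that $\tau^2\le z_0/6$. By (14), $H(\tau)-H(\sqrt v)\ge c_1/(24d_0)$ on the middle third of $[0,z_0]$. The optimal action then improves on $z_0$ by at least $cz_0^2/d_0=\Omega(d_0^{-7})$.

For $d_0\ge3$, the density of $|\tau|$ is nonincreasing on $[0,1]$. The event $\tau^2\le z_0/6$ thus has probability at least $\sqrt{z_0/6}=\Omega(d_0^{-3/2})$. The optimal mean evaluation is therefore $M_0+\Omega(d_0^{-17/2})$.

Average regret at most $d^{-5}=d_0^{-10}$ would give advantage $\Omega(d_0^{-17/2})$, a contradiction. □

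## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.

[2] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

[3] B. Barak, P. K. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *STOC*, 2017.

[4] A. G. Barto and P. Anandan. Pattern-recognizing stochastic learning automata. *IEEE Transactions on Systems, Man, and Cybernetics*, 15:360–375, 1985.

[5] J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. In *STOC*, 2021. arXiv:2005.09595.

[6] S. Bubeck, R. Eldan, and Y. T. Lee. Kernel-based methods for bandit convex optimization. *Journal of the ACM*, 68(4), 2021.

[7] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *Journal of Machine Learning Research*, 12, 2011.

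[8] I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. In *NeurIPS*, 2022.

[9] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Tsybakov noise. arXiv:2006.06467, 2020.

[10] K. Eldowa and P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.

[11] N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] V. Gullapalli. Associative reinforcement learning of real-valued functions. COINS Technical Report 90-129, University of Massachusetts, 1990.

[14] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

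[15] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37, 2008.

[16] A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. arXiv:1902.01520, 2019.

[17] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11:796–817, 2001.

[18] C. Liu, M. Yin, and Y.-X. Wang. No-regret linear bandits beyond realizability. In *UAI*, 2023.

[19] J. Lumbreras and M. Tomamichel. Linear bandits with polylogarithmic minimax regret. In *COLT*, 2024.

[20] M. Majzoubi, C. Zhang, R. Chari, A. Krishnamurthy, J. Langford, and A. Slivkins. Efficient contextual bandits with continuous actions. arXiv:2006.06040, 2020.

[21] M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. In *NeurIPS*, 2021.

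[22] J. Y. Yu and S. Mannor. Unimodal bandits. In *ICML*, 2011.

[23] J. Zhan, Y. Xin, K. Jin, and Z. Zhang. A regularized online Newton method for stochastic convex bandits with linear vanishing noise. arXiv:2501.11127, 2025.

[24] Y. Zhu and P. Mineiro. Contextual bandits with smooth regret: Efficient learning in continuous action spaces. arXiv:2207.05849, 2022.
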